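# Four Resonators Suffice: Converter Stability on Every RLC Network With Given Load-Flow Data and Minimum R/X Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability certificates for converter-dominated grids presuppose a dynamic network model, and a controller certified on one model can fail on a finer one. We determine what can be guaranteed without such a model. We consider all balanced, reciprocal networks of resistors, inductors, capacitors, ideal transformers and distributed lines that have a given load-flow matrix and whose inductive branches have R/X ratio at least $\rho>0$. For arbitrary linearized devices, we prove that small-signal stability on all these networks is equivalent to stability on those made of a uniform RL part, a capacitive part and at most four resonant branches. The number four is independent of the system size and cannot be lowered for general devices. For devices that dissipate at high frequency, we give a convex loop-shifting test. It is sufficient, and it is also necessary if the guarantee must extend to several copies of the system. For droop-controlled grid-forming converters with terminal resistance and filtered voltage droop, three explicit inequalities per bus ensure that stability of the phasor model carries over to the electromagnetic model. They use one row of the load-flow matrix and one gain of the phasor model, which is explicit under a static grid-strength condition.

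## I. Introduction

Converter controls are fast enough to interact with the electromagnetic dynamics of the grid. The outcome of a stability study can therefore depend on how the network is modeled. System operators have reliable load-flow data, but these describe the network at a single frequency. Cables, capacitor banks and series compensation create resonances that load-flow data do not locate.

Häberle, He, Huang, Dörfler and Low [1] made this dependence explicit for grid-forming (GFM) droop control. They derived local tuning rules for three nested network models and showed that tunings certified on the two static models can fail on the dynamic one. Their finest model consists of RL lines with a small, uniform R/X ratio and negligible angle differences. Shunt capacitors appear only in their simulations. This raises two questions. Does the sequence of refinements end? And is there a tuning rule that survives every refinement?

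In this paper, we fix the load-flow matrix and a lower bound $\rho>0$ on the R/X ratios of the inductive branches. We then consider every balanced, reciprocal RLC network with ideal transformers that is consistent with these data. We prove three results on small-signal stability.

1. *The refinements end.* If one of these networks destabilizes the devices, so does one with at most four resonant branches besides a uniform RL part and a capacitive part. For general linear devices, three are not enough (Theorem 1).
2. *Loop shifting is exact under replication.* For devices that dissipate at high frequency, one nominal stability check and a frequency-wise linear matrix inequality certify all these networks. The test is necessary and sufficient for the guarantee to hold for any number of copies of the system (Theorem 2).
3. *Droop control admits an explicit rule.* For droop converters with terminal resistance and filtered voltage droop, three inequalities per bus transfer stability from the phasor model to all these networks (Theorem 3). One gain of the phasor model enters. Under a static grid-strength condition, no dynamic system-level computation is needed (Corollary 1).

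Earlier analytic certificates use static networks [2]–[4] or RL lines with uniform R/X ratio [1], [5], [6]. The multiplier and gain–phase methods of [7]–[10] allow heterogeneous lines. In the band where the converters are not passive, however, they need the frequency response of the lines or of the network, or an assumed bound on it. As observed in [10], the sign property that serves this purpose for RL branches fails for shunt capacitors. Conditions for the validity of phasor models [11], [12] likewise start from a specified circuit. To our knowledge, no earlier certificate covers all RLC networks behind a given load-flow matrix. Our results also need no assumption of small angle differences or small losses.

Several of our tools are classical. The description of the network class is an interpolation problem for Stieltjes functions [13], and a related idea bounds material dispersion from finite data [14]. The reduction to four resonators is a tangential Galerkin projection [15]. That multiplier tests become exact on copies of a system is known for the structured singular value [16], and we use the rank argument of [17]. The use of different criteria in different frequency bands follows [7], [8], [10].

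Section II collects the preliminaries. Section III introduces the model and parametrizes the unknown network. Section IV states and proves the main results. Section V gives two examples, and Section VI concludes.

## II. Foundations

### A. Preliminaries

We write $\overline{\mathbb C}_+$ for the closed right half-plane, $A^\star$ for the conjugate transpose, $A^\dagger$ for the pseudoinverse and $\|A\|$ for the spectral norm. Analytic on $\overline{\mathbb C}_+$ means analytic on a neighborhood of it. A *matrix measure* takes values in the real symmetric positive semidefinite matrices, and $\delta_t$ is the unit mass at $t$.

We use the representation of complete Bernstein functions [18, Thm. 6.2]. The last assertion below follows from Stieltjes inversion.

**Lemma 1.** *Let $f$ be analytic on $\mathbb C\setminus(-\infty,0]$, nonnegative on $(0,\infty)$, and satisfy $\operatorname{Im}f\ge0$ in the upper half-plane. Then*
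$$f(\lambda)=a+b\lambda+\int_{(0,\infty)}\frac{\lambda}{\lambda+t}\,d\sigma(t)\tag{1}$$
*with unique $a,b\ge0$ and a unique positive measure $\sigma$ such that $\int d\sigma/(1+t)<\infty$. If $f$ extends analytically to $0$, then $\sigma$ vanishes near $0$.*

**Lemma 2.** *Let $\mu$ be a matrix measure with $\int d\mu\preceq W$, let $h$ be a scalar function bounded on its support, and let $\theta=\int h\,d\mu\,u$ with $u\in\mathbb C^n$. Then*
$$|x^\star\theta|^2\le x^\star Wx\int|h|^2\,u^\star d\mu\,u\qquad\text{for all }x\in\mathbb C^n.\tag{2}$$
*In particular, $\theta\in\operatorname{ran}W$ and $\theta^\star W^\dagger\theta\le\int|h|^2u^\star d\mu\,u$.*

*Proof.* Inequality (2) is the Cauchy–Schwarz inequality. Apply it first to $x\in\ker W$ and then to $x=W^\dagger\theta$. ∎

### B. Stability

**Definition 1 (Stability).** A square matrix function $\mathcal M$, analytic on $\overline{\mathbb C}_+$, is *stable* if $s\mathcal M(s)^{-1}$ is analytic on $\overline{\mathbb C}_+$.

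Thus the only modes in $\overline{\mathbb C}_+$ are constant ones, such as the common phase shift of an islanded grid. An undamped oscillation counts as unstable.

**Lemma 3.** *Let $\mathcal M$ be stable, and let $\Delta$ be analytic on $\overline{\mathbb C}_+$ with $\Delta(0)=0$. Then $\mathcal L=\mathcal M^{-1}\Delta$ is analytic on $\overline{\mathbb C}_+$, and the following hold.*

*(i) $\mathcal M-\Delta$ is stable if and only if $I-\mathcal L$ is nonsingular on $\overline{\mathbb C}_+$.*

*(ii) This is the case if, for some $s_0$ and all $\epsilon\in[0,1]$, the matrix $I-\epsilon\mathcal L(s)$ is nonsingular on the imaginary axis and on $\{s\in\overline{\mathbb C}_+:|s|\ge s_0\}$.*

*Proof.* By the local Smith form, $\mathcal M$ is stable exactly when $\det\mathcal M$ has no zero in $\overline{\mathbb C}_+\setminus\{0\}$ and vanishes at $0$ to order $\dim\ker\mathcal M(0)$. Since $\mathcal M-\Delta=\mathcal M(I-\mathcal L)$ agrees with $\mathcal M$ at $0$, (i) follows. For (ii), the argument principle shows that the number of zeros of $\det(I-\epsilon\mathcal L)$ in the half-disc of radius $s_0$ does not depend on $\epsilon$. It is zero for $\epsilon=0$. ∎

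## III. Power System Model

All quantities are in per unit, and time is scaled so that the synchronous frequency is $1$.

### A. Network Dynamics

Fix $\rho>0$. We consider a balanced network whose per-phase circuit consists of finitely many resistors, capacitors, possibly coupled inductors, ideal transformers with real ratios, and telegrapher lines of finite length. The series resistance of each inductive branch or line is at least $\rho$ times its inductance, in the matrix sense for coupled branches. Capacitors may be lossless and may be placed in shunt or in series. Stiff sources are represented by constant Norton currents at the terminals.

We assume that the circuit has an admittance matrix $Y(s)$ at its $n$ terminals. Throughout, $\lambda=s(s+\rho)$.

**Definition 2 (Admissible Network).** An admittance is *admissible* if
$$Y(s)=\frac{R_0}{s+\rho}+sR_\infty+\int\frac{s}{t+\lambda}\,dR(t),\tag{3}$$
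where $R_0,R_\infty\succeq0$ are real, and $R$ is a matrix measure supported in some $[t_0,\infty)$, $t_0>0$, with $\int dR/t$ finite.

**Lemma 4.** *Every circuit described above has an admissible admittance. Conversely, if $R$ has finite support, then (3) is the admittance of a lumped circuit of this kind.*

The proof is in Appendix I. For $s\in\overline{\mathbb C}_+$ and $t>0$, taking the real part of $(t+\lambda)/(s+\rho)$ gives
$$|t+\lambda|\ge\rho t/|s+\rho|.\tag{4}$$
An admissible $Y$ is therefore analytic on $\overline{\mathbb C}_+$. It is also passive, $\operatorname{Re}u^\star Y(s)u\ge0$, because each term of (3) is.

### B. Load-Flow Data

The *load-flow matrix* is $Y(\mathrm j)=G-\mathrm jB$, with $G$ and $B$ real symmetric. An admissible $Y$ with this value is called a *realization* of $G-\mathrm jB$. Define
$$E=G/\rho,\qquad C=G/\rho-B,\tag{5}$$
$$Y_\pi(s)=\frac{(1+\rho^2)E}{s+\rho}+sC,\qquad\chi(s)=\frac{(s^2+1)\big((s+\rho)^2+1\big)}{s+\rho}.\tag{6}$$
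Then $Y_\pi(\mathrm j)=G-\mathrm jB$. We call $Y_\pi$ the *$\pi$-model*, since it is the exact admittance when the terminals are joined directly by $\pi$-sections of ratio $\rho$.

**Lemma 5 (All Realizations).** *A realization exists if and only if $E,C\succeq0$. The realizations are exactly the functions*
$$Y(s)=Y_\pi(s)-\chi(s)\Theta(\lambda),\qquad\Theta(\lambda)=\int\frac{d\nu(t)}{t+\lambda},\tag{7}$$
*where $\nu$ is a matrix measure supported in some $[t_0,\infty)$, $t_0>0$, with*
$$\int d\nu\preceq C,\qquad\int\frac{d\nu}{t}\preceq E.\tag{8}$$

*Proof.* Let $g(t)=(t-1)^2+\rho^2$. Since $(s+\rho)\chi(s)=(\lambda+1)^2+\rho^2$, clearing denominators verifies
$$\frac{g(t)}{t}\,\frac{s}{t+\lambda}=\frac{1+\rho^2}{t(s+\rho)}+s-\frac{\chi(s)}{t+\lambda}.$$
With the invertible substitution $d\nu=t\,dR/g(t)$, formula (3) becomes
$$Y(s)=\frac{R_0+(1+\rho^2)\int d\nu/t}{s+\rho}+s\Big(R_\infty+\int d\nu\Big)-\chi(s)\Theta(\lambda).$$
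Now $\chi(\mathrm j)=0$. Comparing real and imaginary parts, $Y(\mathrm j)=G-\mathrm jB$ holds exactly when
$$R_0=(1+\rho^2)\Big(E-\int\frac{d\nu}t\Big),\qquad R_\infty=C-\int d\nu.$$
The conditions $R_0,R_\infty\succeq0$ are (8). ∎

From now on, $E,C\succeq0$.

**Definition 3 (Resonators).** A realization *has at most $m$ resonators* if $\nu=\sum_{k=1}^m w_kw_k^\top\delta_{t_k}$ with $w_k\in\mathbb R^n$ and $t_k>0$.

Such a network consists of an RL part with uniform ratio $\rho$, a capacitive part, and $m$ series RLC branches, all coupled to the terminals by ideal transformers. Every destabilizing network constructed below has this form. Our theorems are therefore unchanged if "realization" is restricted to the circuits of Section III-A.

**Remark 1.** The network of [1] has $C=0$, and then (8) forces $\nu=0$. The matrix $C$ thus measures everything that a uniform RL model omits. It includes resistive losses in excess of the ratio $\rho$, so resistive loads make it large. In Theorems 1 and 2, known elements such as loads can be counted among the devices instead.

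### C. Device Dynamics and Closed Loop

We linearize at any synchronous operating point. It depends on the network only through the load-flow data and is common to all realizations. Let $V_i\ne0$ be the terminal voltages, $v_i=|V_i|$, and $S_i=p_i+\mathrm jq_i$ the injected powers.

Let $u=(u_+,u_-)\in\mathbb C^{2n}$ collect the Laplace transforms of the complex dq deviation $\Delta V/\sqrt2$ and of its conjugate. Define $\iota$ likewise for the injected currents. The network imposes $\iota=\mathbf Y(s)u$, where $\mathbf Y(s)=\operatorname{diag}\big(Y(s+\mathrm j),Y(s-\mathrm j)\big)$.

The devices impose $P(s)u+Q(s)\iota=0$, where $P$ and $Q$ are $2n\times2n$ and analytic on $\overline{\mathbb C}_+$. No block structure is required. This covers linearized machines, loads, and grid-forming or grid-following converters with inner loops and delays. The system is *stable on $Y$* if
$$\mathcal M_Y(s)=P(s)+Q(s)\mathbf Y(s)\tag{9}$$
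is stable.

For the explicit rule we use the converter model of [1], an ideal voltage source with
$$s\,\Delta\angle V_i=-\frac{d_{\mathrm p,i}}{\tau_{\mathrm p,i}s+1}\Delta p_i,\qquad\Delta|V_i|=-\frac{d_{\mathrm q,i}}{\tau_{\mathrm q,i}s+1}\Delta q_i,\tag{10}$$
where $d_{\mathrm p,i},d_{\mathrm q,i},\tau_{\mathrm q,i}>0$ and $\tau_{\mathrm p,i}\ge0$. Put $x_i=(\Delta\angle V_i,\ \Delta|V_i|/v_i)$. Then $u=Tx$ with
$$u_{+,i}=V_i(x_{i2}+\mathrm jx_{i1})/\sqrt2,\qquad u_{-,i}=\bar V_i(x_{i2}-\mathrm jx_{i1})/\sqrt2,$$
so that $|u_{+,i}|^2+|u_{-,i}|^2=v_i^2\|x_i\|^2$. In these coordinates, the exact linearization is (Appendix II)
$$\mathcal M_Y(s)=K(s)+L+T^\star\mathcal J\,\mathbf Y(s)\,T,\qquad\mathcal J=\operatorname{diag}(\mathrm jI,-\mathrm jI),\tag{11}$$
where $K$ and $L$ are block diagonal with blocks
$$K_i=\operatorname{diag}\Big(\frac{s(\tau_{\mathrm p,i}s+1)}{d_{\mathrm p,i}},\ \frac{v_i(\tau_{\mathrm q,i}s+1)}{d_{\mathrm q,i}}\Big),\qquad L_i=\begin{bmatrix}-q_i&p_i\\p_i&q_i\end{bmatrix}.$$
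The *phasor model* $\mathcal M_0(s)$ is (11) with $\mathbf Y(s)$ replaced by $\mathbf Y(0)$.

In this model the coupling impedances belong to the network. We say that $Y$ *has terminal resistances $r_i>0$* if
$$\operatorname{Re}y^\star Y(s)y\ge\sum_ir_i\,|(Y(s)y)_i|^2\qquad(y\in\mathbb C^n,\ s\in\overline{\mathbb C}_+).\tag{12}$$
This holds when source $i$ feeds a passive remainder through a resistance $r_i$, for example that of its transformer winding.

## IV. Stability Conditions From Load-Flow Data

We first introduce two sets of conditions, one for general devices and one for droop control. We then state the main results and prove them.

### A. Stability Conditions

*General devices.* Suppose that the system is stable on $Y_\pi$. Let $\lambda_\pm=(s\pm\mathrm j)(s\pm\mathrm j+\rho)$ and define
$$H=\mathcal M_{Y_\pi}^{-1}Q\operatorname{diag}\big(\chi(s+\mathrm j)I,\ \chi(s-\mathrm j)I\big),\qquad\Gamma=\operatorname{diag}\big(E^\dagger+\lambda_+C^\dagger,\ E^\dagger+\lambda_-C^\dagger\big).\tag{13}$$
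Since $\chi(\pm\mathrm j)=0$, the matrix $H$ is analytic on $\overline{\mathbb C}_+$. The matrix $\Gamma$ acts as a dynamic loop shift, and it is fixed by the load-flow data. Let $\mathcal U=\operatorname{ran}E\cap\operatorname{ran}C\subseteq\mathbb C^n$.

The *loop-shifting test* requires, at every $s=\mathrm j\omega$ with $\omega\in\mathbb R$, numbers $m_\pm\in\mathbb C$ such that
$$\begin{gathered}\operatorname{Re}m_\pm\ge0,\qquad\operatorname{Re}(m_\pm\lambda_\pm)\ge0,\\ \operatorname{Re}\big[\theta^\star\operatorname{diag}(m_+I,m_-I)(\Gamma-H)\theta\big]>0\quad\text{for all }0\ne\theta\in\mathcal U\times\mathcal U.\end{gathered}\tag{14}$$
At each frequency, this is a linear matrix inequality in four real unknowns.

*Droop control.* Bus $i$ uses two numbers from its own row of the load-flow matrix,
$$\beta_i=(1+\rho^2)\sum_k|E_{ik}|,\qquad c_i=\sum_k|C_{ik}|.$$
For the network of [1], $\beta_i$ is twice the self-susceptance and $c_i=0$. Put
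$$\tilde d_{\mathrm q,i}=\frac{d_{\mathrm q,i}}{v_i\tau_{\mathrm q,i}},\qquad D_i=\operatorname{diag}\Big(\frac1{d_{\mathrm p,i}},\frac1{\tilde d_{\mathrm q,i}}\Big),\qquad\kappa(\omega)=\Big(\frac{2-\omega}{1-\omega}\Big)^2\sqrt{1+\frac{\omega^2}{\rho^2}},$$
and $D=\operatorname{diag}(D_1,\dots,D_n)$. All buses share two frequencies $0<\omega_1\le\omega_2<1$ and a number $\gamma$. The conditions at bus $i$ are
$$\gamma\,v_i^2\max\{d_{\mathrm p,i},\tilde d_{\mathrm q,i}\}\Big(\frac{\beta_i}{1-\omega_1}+\big(1+\kappa(\omega_1)\big)c_i\Big)<1,\tag{15a}$$
$$v_i^2\,\frac{d_{\mathrm p,i}+\tilde d_{\mathrm q,i}}2\Big(\frac{\rho\beta_i}{\omega_1(1-\omega_2)^2}+\kappa(\omega_2)c_i\Big)<1,\tag{15b}$$
$$\min\Bigg\{\frac{\omega_2\sqrt{1+\tau_{\mathrm p,i}^2\omega_2^2}}{d_{\mathrm p,i}},\ \frac{v_i\sqrt{1+\tau_{\mathrm q,i}^2\omega_2^2}}{d_{\mathrm q,i}}\Bigg\}>|S_i|+\frac{v_i^2}{r_i}.\tag{15c}$$
Condition (15a) makes the phasor model accurate enough below $\omega_1$. Condition (15b) damps any subsynchronous resonance that the data allow between $\omega_1$ and $\omega_2$. Condition (15c) lets the terminal resistance dominate above $\omega_2$.

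### B. Main Results

**Theorem 1 (Four Resonators Suffice).** *The system (9) is stable on every realization of its load-flow matrix if and only if it is stable on every realization with at most four resonators. For every $\rho>0$ there is a system (9) with $n=4$ for which "four" cannot be replaced by "three".*

For the second result, a *replica* consists of $N\ge1$ copies of the devices, with load-flow matrix $I_N\otimes(G-\mathrm jB)$. The operating point of each copy may be rotated by its own angle $\alpha$, which multiplies $u_\pm$ and $\iota_\pm$ by $e^{\pm\mathrm j\alpha}$. A realization of a replica may couple the copies at frequencies other than the fundamental.

**Theorem 2 (Exactness of Loop Shifting).** *Assume that the devices dissipate at high frequency: there is $s_0>0$ such that every nonzero solution of $P(s)u+Q(s)\iota=0$ with $s\in\overline{\mathbb C}_+$ and $|s|\ge s_0$ satisfies $\operatorname{Re}u^\star\iota<0$. Then the following are equivalent.*

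*(a) The system is stable on $Y_\pi$ and passes the test (14).*

*(b) Every replica, including the system itself, is stable on all realizations of its load-flow matrix.*

*(c) The replica with four unrotated copies and four copies rotated by $\pi/2$ is stable on all realizations with at most four resonators.*

A certificate that is checked bus by bus, without reference to the absolute phase, accepts all replicas of any system it accepts. If it is valid for every realization, it can therefore accept only systems that satisfy (a). This conclusion uses only the implication (c) ⇒ (a), whose proof does not need the dissipation assumption.

**Theorem 3 (From the Phasor Model to All Networks).** *Consider the droop converters (10). Suppose that the phasor model is stable, that*
$$\gamma\ge\sup_{0<\omega\le\omega_1}\big\|\omega D^{1/2}\mathcal M_0(\mathrm j\omega)^{-1}D^{1/2}\big\|,\tag{16}$$
*and that (15) holds at every bus. Then the system is stable on every realization with terminal resistances $r_i$.*

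The supremum in (16) is finite for every stable phasor model, including loaded and islanded ones.

**Corollary 1 (Static Conditions Only).** *Let $\bar\tau\ge\max_i\tau_{\mathrm p,i}$, and suppose that for some $\eta>0$*
$$G\preceq\eta\big(B-\operatorname{diag}(|S_i|/v_i^2)\big),\qquad\eta\bar\tau\omega_1<1.\tag{17}$$
*If (15) holds at every bus with $\gamma=\sqrt{1+\eta^2}/(1-\eta\bar\tau\omega_1)$, then the system of droop converters is stable on every realization with terminal resistances $r_i$.*

The proof is in Appendix III. The matrix inequality in (17) is a lower bound on the grid strength, and diagonal dominance is a row-wise sufficient test for it. It also holds for unloaded RL networks with R/X ratios at most $\eta$. It generally fails in loaded islanded grids, where $\gamma$ must be computed from (16).

### C. Proof of Theorem 1

*I. Instability as an interpolation condition.* Only the "if" direction of the equivalence needs proof. The $\pi$-model has no resonators, so we may assume that the system is stable on it. By (7) and Lemma 3(i), a realization is then unstable exactly when there are $s\in\overline{\mathbb C}_+$ and $u\ne0$ with
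$$u=H(s)\theta,\qquad\theta_\pm=\Theta(\lambda_\pm)u_\pm.\tag{18}$$
Let $\nu$ be the measure of an unstable realization, and fix such $s$ and $u$. We construct a realization with at most four resonators that gives the same two vectors $\Theta(\lambda_\pm)u_\pm$.

*II. Projection.* For $\mathbb R^n$-valued functions of $t$, taken modulo $\nu$-null functions, define
$$\langle f,f'\rangle_0=\int f^\top d\nu\,f',\qquad\langle f,f'\rangle_1=\int t\,f^\top d\nu\,f'.$$
Let $z_\pm(t)=u_\pm/(t+\lambda_\pm)$. By (4), these functions are $O(1/t)$. Their real and imaginary parts therefore span a space of dimension $m\le4$ on which both inner products are finite.

Choose a basis $f_1,\dots,f_m$ of this space that is orthonormal for $\langle\cdot,\cdot\rangle_0$ and orthogonal for $\langle\cdot,\cdot\rangle_1$. Set
$$t_k=\langle f_k,f_k\rangle_1>0,\qquad w_k=\int d\nu\,f_k,\qquad\hat\nu=\sum_{k=1}^mw_kw_k^\top\delta_{t_k}.$$

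*III. The projected network is a realization.* For $y\in\mathbb R^n$ we have $w_k^\top y=\langle f_k,y\rangle_0=\langle f_k,y/t\rangle_1$. Bessel's inequality in the two inner products gives
$$\sum_k(w_k^\top y)^2\le\langle y,y\rangle_0\le y^\top Cy,\qquad\sum_k\frac{(w_k^\top y)^2}{t_k}\le\langle y/t,y/t\rangle_1\le y^\top Ey.$$
Hence $\hat\nu$ satisfies (8).

*IV. The instability is preserved.* Write $z_\pm=\sum_k\zeta_{\pm,k}f_k$ with complex coefficients. Integrating $(t+\lambda_\pm)z_\pm=u_\pm$ against $f_k^\top d\nu$ gives $(t_k+\lambda_\pm)\zeta_{\pm,k}=w_k^\top u_\pm$. Therefore
$$\sum_k\frac{w_kw_k^\top u_\pm}{t_k+\lambda_\pm}=\sum_k\zeta_{\pm,k}w_k=\int d\nu\,z_\pm=\Theta(\lambda_\pm)u_\pm.$$
So (18) also holds for $\hat\nu$, and the equivalence is proved.

*V. Three resonators are not enough.* Let $n=4$, $C=I$ and $E=4I$. Put $\Omega_\pm=\tfrac12\pm1$, $e_+=\tfrac12(1,\mathrm j,0,0)^\top$ and $e_-=\tfrac12(0,0,1,\mathrm j)^\top$. Choose a column $y(s)$ and a row $w(s)$, polynomial of degree at most one and real in dq coordinates, with
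$$y(\mathrm j/2)=\begin{bmatrix}e_+\\e_-\end{bmatrix},\qquad w(\mathrm j/2)=\Big[\frac{\mathrm j\rho\Omega_+}{\chi(\mathrm j\Omega_+)}e_+^\star\quad\frac{\mathrm j\rho\Omega_-}{\chi(\mathrm j\Omega_-)}e_-^\star\Big].$$
This is possible because a real polynomial of degree one can take any value at $\mathrm j/2$. For $\epsilon>0$, define the devices by
$$F_\epsilon(s)=\Big(\frac{\epsilon s}{s^2+\epsilon s+1/4}\Big)^6,\qquad Q=F_\epsilon\,y\,w,\qquad P=I-Q\mathbf Y_\pi.$$
Then $\det\mathcal M_Y=1-F_\epsilon\psi_\nu$, where $\psi_\nu=w(\mathbf Y_\pi-\mathbf Y)y$ is conjugate symmetric and
$$\psi_\nu(\mathrm j/2)=\sum_\pm\int\frac{\mathrm j\rho\Omega_\pm}{t-\Omega_\pm^2+\mathrm j\rho\Omega_\pm}\;e_\pm^\star\,d\nu\,e_\pm.$$
The measure $\nu=\operatorname{diag}(\delta_{9/4}I_2,\ \delta_{1/4}I_2)$ satisfies (8) and gives $\psi_\nu(\mathrm j/2)=1=F_\epsilon(\mathrm j/2)$. This realization is unstable.

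With at most three resonators, $\int d\nu\preceq I$ has rank at most three. Hence
$$|\psi_\nu(\pm\mathrm j/2)|\le\tfrac14\operatorname{tr}\int d\nu\le\tfrac34.$$
Near $\pm\mathrm j/2$ the numbers $\lambda_\pm$ stay away from the real axis, so the functions $\psi_\nu$ are equicontinuous there. Thus $|\psi_\nu|<1$ on a fixed neighborhood of these two points. By (4) and (2), $|\psi_\nu(s)|\le\mathrm{const}\cdot(1+|s|^6)$ on $\overline{\mathbb C}_+$, uniformly in $\nu$. Finally,
$$|F_\epsilon(s)|\le\min\big\{1,\ \epsilon^6|s+1/(4s)|^{-6}\big\}\quad\text{on }\overline{\mathbb C}_+.$$
For small $\epsilon$ we obtain $|F_\epsilon\psi_\nu|<1$ on $\overline{\mathbb C}_+$, so every realization with at most three resonators is stable. ∎

### D. Proof of Theorem 2

The implication (b) ⇒ (c) is immediate. For $s=\mathrm j\omega$ and $\theta\in\mathcal U\times\mathcal U$, define
$$\xi_\pm(\theta)=\theta_\pm^\star\big[(H-\Gamma)\theta\big]_\pm,\qquad\mathcal K_\pm=\{a+b\lambda_\pm:a,b\ge0\}.$$
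The test (14) asks for a functional $\operatorname{Re}(m_+\xi_++m_-\xi_-)$ that is nonnegative on the closed convex cone $\mathcal K=\mathcal K_+\times\mathcal K_-$ and negative at $\xi(\theta)=(\xi_+(\theta),\xi_-(\theta))$ for all $\theta\ne0$.

*I. Sufficiency, (a) ⇒ (b).* Rotating a copy conjugates $H$ by $\operatorname{diag}(e^{\mathrm j\alpha}I,e^{-\mathrm j\alpha}I)$. This unitary matrix preserves $\mathcal U\times\mathcal U$ and commutes with $\Gamma$ and with the multiplier. Every replica therefore inherits (a) and the dissipation assumption, and it suffices to treat the system itself.

The constraints (8) are preserved when $\nu$ is multiplied by $\epsilon\in[0,1]$. By Lemma 3(ii), it is enough to show that no realization satisfies (18) with $|s|\ge s_0$ or with $s=\mathrm j\omega$.

In the first case, (18) gives $Pu+Q\iota=0$ for $\iota=\mathbf Yu$. Passivity gives $\operatorname{Re}u^\star\iota\ge0$, contrary to the assumption.

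In the second case, $\theta\ne0$ and $\theta_\pm^\star u_\pm=a_\pm+\lambda_\pm b_\pm$ with
$$a_\pm=\int\frac{t\,u_\pm^\star d\nu\,u_\pm}{|t+\lambda_\pm|^2},\qquad b_\pm=\int\frac{u_\pm^\star d\nu\,u_\pm}{|t+\lambda_\pm|^2}.$$
Apply Lemma 2 once with $d\mu=d\nu/t$ and $h=t/(t+\lambda_\pm)$, and once with $\mu=\nu$ and $h=1/(t+\lambda_\pm)$. This gives
$$\theta_\pm\in\mathcal U,\qquad a_\pm\ge\theta_\pm^\star E^\dagger\theta_\pm,\qquad b_\pm\ge\theta_\pm^\star C^\dagger\theta_\pm.$$
Since $u=H\theta$, we get $\xi(\theta)\in\mathcal K$, contrary to (14).

*II. Separation.* Now assume (c). The eightfold replica is stable on its $\pi$-model, so the system is stable on $Y_\pi$. Suppose that (14) is infeasible at some $\omega$. Then $\mathcal U\ne\{0\}$.

Regard $\xi$ as a linear function of $X=\theta\theta^\star$. The values $\xi(X)$, for $X\succeq0$ on $\mathcal U\times\mathcal U$ with $\operatorname{tr}X=1$, form a compact convex set. This set meets $\mathcal K$, since strict separation would otherwise give a solution of (14).

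Choose such an $X$ with $\xi(X)\in\mathcal K$ and minimal rank. If its rank were at least three, the Hermitian matrices on its range would form a real space of dimension at least nine. A nonzero one would annihilate the five real functionals given by $\xi$ and the trace. Moving $X$ along it would lower the rank. Hence $X=\theta^1\theta^{1\star}+\theta^2\theta^{2\star}$. Put $u^k=H(\mathrm j\omega)\theta^k$.

*III. Eight copies.* Let $\phi_+=(1,\mathrm j,1,\mathrm j)^\top$ and $\phi_-=(1,\mathrm j,-1,-\mathrm j)^\top$. The four vectors $\phi_+,\bar\phi_+,\phi_-,\bar\phi_-$ are mutually orthogonal. Define vectors in $\mathbb C^{8n}$ by
$$\hat\theta_\pm=\phi_\pm\otimes\begin{bmatrix}\theta^1_\pm\\\theta^2_\pm\end{bmatrix},\qquad\hat u_\pm=\phi_\pm\otimes\begin{bmatrix}u^1_\pm\\u^2_\pm\end{bmatrix}.$$
The pairs of corresponding entries of $\phi_+$ and $\phi_-$ are scalar multiples of $(e^{\mathrm j\alpha},e^{-\mathrm j\alpha})$ with $\alpha=0,0,\pi/2,\pi/2$. Thus $\hat u=\hat H(\mathrm j\omega)\hat\theta$, where $\hat H$ is the matrix (13) of the replica in (c). Write $\hat E=I_8\otimes E$ and $\hat C=I_8\otimes C$.

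At least one of $\hat\theta_\pm$ is nonzero. If one vanishes, we omit its sign from the definitions and sums below. Since $\xi(X)\in\mathcal K$, we can write
$$\hat\theta_\pm^\star\hat u_\pm=a_\pm+\lambda_\pm b_\pm,\qquad a_\pm\ge\hat\theta_\pm^\star\hat E^\dagger\hat\theta_\pm>0,\qquad b_\pm\ge\hat\theta_\pm^\star\hat C^\dagger\hat\theta_\pm>0.\tag{19}$$

*IV. The destabilizing network.* The matrices $\Pi_\pm=2\operatorname{Re}(\hat\theta_\pm\hat\theta_\pm^\star)$ are real, positive semidefinite and of rank two. Set
$$\nu=\sum_\pm\frac{\Pi_\pm}{b_\pm}\,\delta_{a_\pm/b_\pm},\qquad\text{so that}\qquad\Theta(\lambda)=\sum_\pm\frac{\Pi_\pm}{a_\pm+\lambda b_\pm}.$$
We have $\int d\nu=ZZ^\star$, where the columns of $Z$ are $\hat\theta_\pm/\sqrt{b_\pm}$ and their conjugates. These columns lie in $\operatorname{ran}\hat C$. The matrix $Z^\star\hat C^\dagger Z$ is diagonal by the orthogonality in Step III, and its entries are at most one by (19). Hence $ZZ^\star\preceq\hat C$. The same argument gives $\int d\nu/t=\sum_\pm\Pi_\pm/a_\pm\preceq\hat E$. So $\nu$ defines a realization with at most four resonators.

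Of the vectors $\hat\theta_+,\hat\theta_-$ and their conjugates, $\hat u_\pm$ is orthogonal to all but $\hat\theta_\pm$. By (19), $\Theta(\lambda_\pm)\hat u_\pm=\hat\theta_\pm$. This also holds for an omitted sign, where both sides vanish. In particular $\hat u\ne0$. Thus (18) holds for the replica, contrary to (c). ∎

### E. Proof of Theorem 3

*I. Error bound.* Let $0<\omega<1$, $\Omega=1\pm\omega$ and $s=\mathrm j\Omega$. Then $|t+\lambda|\ge\operatorname{Im}\lambda=\rho\Omega$, so
$$\frac{|\chi(\mathrm j\Omega)|}{|t+\lambda|}\le\frac{\omega(1+\Omega)\sqrt{\rho^2+\omega^2}}{\rho\Omega}\cdot\frac{|\rho+\mathrm j(1+\Omega)|}{|\rho+\mathrm j\Omega|}\le\omega\kappa(\omega).$$
Here we used that the last fraction is at most $(1+\Omega)/\Omega\le(2-\omega)/(1-\omega)$. By (2), (7) and (8), every realization satisfies
$$\big|y^\star\big(Y(\mathrm j\Omega)-Y_\pi(\mathrm j\Omega)\big)y'\big|\le\omega\kappa(\omega)\,\|C^{1/2}y\|\,\|C^{1/2}y'\|.\tag{20}$$
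The function $\kappa$ is increasing. Diagonal dominance gives $(1+\rho^2)E\preceq\operatorname{diag}(\beta_i)$ and $C\preceq\operatorname{diag}(c_i)$.

We apply Lemma 3(ii) with $\mathcal M=\mathcal M_0$ and $\Delta=\mathcal M_0-\mathcal M_Y$. The matrix $\mathcal M_\epsilon=\mathcal M_0-\epsilon\Delta$ is (11) with $\mathbf Y(s)$ replaced by $(1-\epsilon)\mathbf Y(0)+\epsilon\mathbf Y(s)$. For $s\ne0$, it is nonsingular exactly when $I-\epsilon\mathcal L$ is. By conjugate symmetry, only $\omega\ge0$ needs checking on the imaginary axis.

*II. Low frequencies.* Let $0<\omega\le\omega_1$ and $\Omega=1\pm\omega$. We have
$$\Big|\frac1{\rho+\mathrm j\Omega}-\frac1{\rho+\mathrm j}\Big|\le\frac{\omega}{1-\omega},\qquad|\mathrm j\Omega-\mathrm j|=\omega.$$
Together with (6), (20) and the Cauchy–Schwarz inequality, this gives
$$\big|y^\star\big(Y(\mathrm j\Omega)-Y(\mathrm j)\big)y'\big|\le\omega\Big(\sum_i\ell_i|y_i|^2\Big)^{1/2}\Big(\sum_i\ell_i|y'_i|^2\Big)^{1/2},$$
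where $\ell_i=\beta_i/(1-\omega_1)+(1+\kappa(\omega_1))c_i$. The same bound holds for the complex conjugate matrices, hence for both blocks of $\mathbf Y(\mathrm j\omega)-\mathbf Y(0)$. Therefore
$$\|D^{-1/2}\Delta(\mathrm j\omega)D^{-1/2}\|\le\omega\max_i\big(v_i^2\ell_i\max\{d_{\mathrm p,i},\tilde d_{\mathrm q,i}\}\big).$$
By (15a) and (16), $\|D^{1/2}\mathcal L(\mathrm j\omega)D^{-1/2}\|$ is bounded by a constant smaller than one. By continuity, the bound also holds at $\omega=0$. So $I-\epsilon\mathcal L(\mathrm j\omega)$ is nonsingular for $0\le\omega\le\omega_1$.

*III. Intermediate frequencies.* Let $\omega_1\le\omega\le\omega_2$, $x\ne0$ and $u=Tx$. Put $G_\pm=(1-\epsilon)G+\epsilon\operatorname{Re}Y(\mathrm j(1\pm\omega))\succeq0$. Since $Y$ is symmetric and $L$ is real symmetric, (11) gives
$$\operatorname{Im}x^\star\mathcal M_\epsilon(\mathrm j\omega)x=\omega\,x^\star Dx+u_+^\star G_+u_+-u_-^\star G_-u_-.$$
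By (6) and (20),
$$G_-\preceq\operatorname{diag}\Big(\frac{\rho\beta_i}{(1-\omega)^2}+\omega\kappa(\omega)c_i\Big).$$
By the Cauchy–Schwarz inequality,
$$|u_{-,i}|^2\le\tfrac12v_i^2(d_{\mathrm p,i}+\tilde d_{\mathrm q,i})\,x_i^\star D_ix_i.\tag{21}$$
Condition (15b) now yields $u_-^\star G_-u_-<\omega\,x^\star Dx$. The imaginary part is positive, so $\mathcal M_\epsilon(\mathrm j\omega)$ is nonsingular.

*IV. High frequencies.* Let $s\in\overline{\mathbb C}_+$ with $|s|\ge\omega_2$, and put $\mathbf r=\operatorname{diag}(r_i)$. Inequality (12) implies $\|\mathbf r^{1/2}Y\mathbf r^{1/2}\|\le1$ on $\overline{\mathbb C}_+$, and this bound passes to convex combinations.

Given $x\ne0$, change the phases of its entries to obtain $x'$ with $x'^\star K(s)x=\sum_{i,k}|K_{i,kk}(s)|\,|x_{ik}|^2$. Since $|\tau s+1|^2\ge1+\tau^2|s|^2$, condition (15c) gives
$$x'^\star K(s)x>\sum_i\Big(|S_i|+\frac{v_i^2}{r_i}\Big)\|x_i\|^2\ge\big|x'^\star\big(\mathcal M_\epsilon(s)-K(s)\big)x\big|.$$
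The last step uses the bound above and $\|L_i\|=|S_i|$. So $\mathcal M_\epsilon(s)$ is nonsingular, and Lemma 3(ii) applies. ∎

## V. Case Studies

Both examples are direct calculations with parameters close to those of [1, Sec. V].

### A. Case Study I: Equal Load Flow, Different Stability

Two unloaded converters with constant unit voltage magnitude, $d_{\mathrm p}=0.003$ and $\tau_{\mathrm p}=0$ are joined by a branch of impedance $0.02+0.4\mathrm j$ at the fundamental. With branch admittance $y(s)$, the angle difference has the characteristic equation
$$s+\mathrm jd_{\mathrm p}\big(y(s+\mathrm j)-y(s-\mathrm j)\big)=0.$$
If the branch is an RL line, the active-power conditions of [1] hold. The characteristic polynomial is $s^3+0.1s^2+1.0025s+0.015$, which is Hurwitz.

A series-compensated line with $1/y(s)=0.02+1.6s+1.2/s$ has the same load-flow matrix. Its characteristic polynomial is
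$$s^5+0.025s^4+3.50015625s^3+0.0475s^2+0.06265625s+0.0009375.$$
The first Routh column is approximately $(1,\ 0.025,\ 1.600,\ 0.0471,\ -0.0067,\ 0.00094)$, so two roots lie in the open right half-plane. Both lines are realizations for $\rho=1/80$. A rule derived for RL lines therefore cannot be applied on the basis of load-flow data alone.

### B. Case Study II: A Tuning Rule

Let $\rho=0.05$, $v_i=1$, $|S_i|\le1$, $\beta_i\le10$, $c_i\le0.1$ and $r_i=0.01$. Let $\tau_{\mathrm p,i}=\tau_{\mathrm q,i}=31.4$, which is 0.1 s at 50 Hz. Suppose that the converters are connected to a grid with $B\succeq2.1I$.

Since $G=\rho(B+C)$, condition (17) holds with $\eta=0.1$ and $\omega_1=0.06$, and $\gamma<1.24$. Take $\omega_2=0.41$ and any gains $d_{\mathrm p,i},d_{\mathrm q,i}\in(0,0.05]$.

| Condition | Left side | Right side |
|---|---|---|
| (15a) | $<0.71$ | $1$ |
| (15b) | $<0.78$ | $1$ |
| (15c) | $>105$ | $\le101$ |

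Corollary 1 thus certifies droop gains up to 5% for any number of converters, on every realization with these terminal resistances. For comparison, the conditions of [1] limit the frequency droop to about 0.4% at $\rho=0.05$ and $\beta_i=10$. Those conditions use neither the terminal resistance nor a lower bound on $B$.

## VI. Conclusion

We studied small-signal stability on all balanced, reciprocal RLC networks with a given load-flow matrix and a given lower bound on the R/X ratio. For general linear devices, exactly four resonators are needed to represent the worst case. For devices that dissipate at high frequency, a loop shift built from the load-flow data gives a convex test that is exact under replication. For droop converters with terminal resistance, explicit bus-wise inequalities carry stability from the phasor model to all these networks.

We have not shown that (14) is necessary for a single copy of the system, and the conditions (15) are only sufficient. In loaded islanded grids, the gain $\gamma$ remains a system-level quantity. Our worst-case networks use ideal transformers, and it is open how much knowledge of the topology would enlarge the certified region.

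## Appendix I. Proof of Lemma 4

The admittance of the circuit is meromorphic, real on the real axis, and symmetric by reciprocity. Apply a real terminal voltage vector $y$ at a generic complex frequency $s$. Tellegen's theorem gives
$$y^\top Y(s)y=(\bar s+\rho)W_L+W_R+sW_C.$$
Here $W_L\ge0$ is the inductance form evaluated on the branch currents, and $W_C\ge0$ is the capacitance form evaluated on the branch voltages. The term $W_R$ is the total dissipation minus $\rho W_L$, which is nonnegative by the R/X assumption. For telegrapher lines, the same identity follows by integrating along the line.

Put $s=-\rho/2+\sqrt{\lambda+\rho^2/4}$ and
$$f(\lambda)=(s+\rho)\,y^\top Y(s)y=|s+\rho|^2W_L+(s+\rho)W_R+\lambda W_C.$$
The function $f$ is meromorphic on $\mathbb C\setminus(-\infty,-\rho^2/4]$ and conjugate symmetric. If $\operatorname{Im}\lambda>0$, then $\operatorname{Im}s>0$, so $\operatorname{Im}f\ge0$. Hence $f$ has no nonreal poles, and each real pole is simple with negative residue. Immediately to the right of such a pole, $f$ is negative. Since $f\ge0$ for $\lambda>0$, there is no pole in $[0,\infty)$.

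Lemma 1 therefore applies, with a measure that vanishes near $0$. By uniqueness and polarization, the data $(a,b,\sigma)$ in (1) are nonnegative quadratic forms in $y$. They define $R_0$, $R_\infty$ and $R$. Dividing by $s+\rho$ gives (3).

Conversely, if $R$ has finite support, split each coefficient matrix into terms $ww^\top$. Each term is one branch of impedance $s+\rho$, $1/s$ or $s+\rho+t/s$, coupled to the terminals by ideal transformers with ratios $w$. ∎

## Appendix II. Small-Signal Droop Model

Linearize $p_i-\mathrm jq_i=\bar V_iI_i$ and its conjugate, using $\Delta V_i=V_i(x_{i2}+\mathrm jx_{i1})$. This gives
$$\Delta p_i-\mathrm j\Delta q_i=\sqrt2\,\bar V_i\iota_{+,i}+\bar S_i(x_{i2}-\mathrm jx_{i1}),$$
$$\Delta p_i+\mathrm j\Delta q_i=\sqrt2\,V_i\iota_{-,i}+S_i(x_{i2}+\mathrm jx_{i1}).$$
Solving for the stacked pairs $(\Delta p_i,\Delta q_i)$ gives $Lx+T^\star\mathcal J\iota$. By (10), the same vector equals $-K(s)x$. Substituting $\iota=\mathbf YTx$ yields (11). Up to the constant factor $T$ on the right, this is (9) with $P=(K+L)T^{-1}$ and $Q=T^\star\mathcal J$.

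## Appendix III. Proof of Corollary 1

We verify the hypotheses of Theorem 3. For $x\ne0$ and $u=Tx$, write
$$x^\star\mathcal M_0(s)x=ms^2+ds+h+\mathrm ja,$$
where $d=x^\star Dx>0$, $0\le m\le\bar\tau d$, and
$$a=u_+^\star Gu_+-u_-^\star Gu_-,\qquad h=x^\star\big(K(0)+L\big)x+\sum_\pm u_\pm^\star Bu_\pm.$$
Since $K(0)\succeq0$ and $\|L_i\|=|S_i|$, condition (17) gives
$$\eta h\ge\sum_\pm u_\pm^\star Gu_\pm\ge|a|.$$
Since $G\preceq\operatorname{diag}(\rho\beta_i)$, inequalities (21) and (15b) give $-a<\omega_1d$.

Suppose that $\mathcal M_0(s)x=0$ with $s=\sigma+\mathrm j\omega\ne0$ and $\sigma\ge0$. By conjugate symmetry we may take $\omega\ge0$. The case $\omega=0$ is impossible because $m\sigma^2+d\sigma+h>0$. For $\omega>0$, the imaginary and real parts give
$$\omega d\le\omega(2m\sigma+d)=-a,\qquad h=m(\omega^2-\sigma^2)-d\sigma\le\bar\tau d\,\omega^2.$$
The first relation implies $\omega<\omega_1$. Together they imply $\omega d\le\eta h\le\eta\bar\tau d\,\omega^2$, that is, $\eta\bar\tau\omega\ge1$. This contradicts (17).

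Finally, for $0<\omega\le\omega_1$,
$$\sqrt{1+\eta^2}\,\big|x^\star\mathcal M_0(\mathrm j\omega)x\big|\ge(\omega d+a)+\eta(h-m\omega^2)\ge\omega(1-\eta\bar\tau\omega_1)\,x^\star Dx.$$
This proves (16) for the stated $\gamma$. It also shows that the meromorphic function $s\mathcal M_0(s)^{-1}$ has no pole at $0$. The phasor model is therefore stable, and Theorem 3 applies. ∎
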